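\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}

\newtheorem{problem}{Problem}
\newtheorem{question}{Question}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}

\title{A Maximal Rank approach to the Rigidity Theorem\\ for Fitted Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sitharam, Tarifi and Wang characterized by a counting condition the support hypergraphs for which a generic dictionary is locally determined by its data, with no redundant constraint. Here ``generic'' includes their pure condition, the nonvanishing of a specific determinant. We give a short proof of this theorem, and of a rank formula for all hypergraphs. The proof differentiates the pairing of a stress with a flex at a point of maximal rank. It uses no hypergraph decomposition, determinant expansion, induction, or matching or matroid theorem.

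We also show that the pure condition must stay in the hypothesis. The stronger assertion that it holds for almost every framework is false in general. For hypergraphs without repeated edges, in dimension $d$ and with sparsity $s$, that assertion is true exactly when $s=1$ or $d=3$.
\end{abstract}

\section{Introduction}

In Dictionary Learning one looks for vectors $v_1,\dots,v_n\in\R^d$ such that each of $m$ data vectors is a linear combination of $s<d$ of them. The supports of these combinations form a hypergraph. The fitted version of the problem prescribes this hypergraph. In an affine chart of projective space it reads as follows.

\begin{problem}[Fitted Dictionary Learning]
Given an $s$-uniform hypergraph $H=(V,E)$ and a \emph{pin} $x_e\in\R^{d-1}$ for each $e\in E$, find a \emph{dictionary} $D=(v_i)_{i\in V}$ in $\R^{d-1}$ such that, for each $e$, the points $v_i$ with $i\in e$ span an $(s-1)$-dimensional flat through $x_e$.
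\end{problem}

A vertex has $d-1$ coordinates and a pin imposes $d-s$ conditions. The main theorem of Sitharam, Tarifi and Wang \cite[Theorem~1]{STW14} says that generic minimal rigidity is equivalent to
\begin{equation}\label{eq:count}
(d-s)|E|=(d-1)|V|,\qquad (d-s)|E'|\le(d-1)|V'|
\end{equation}
for all induced subgraphs $(V',E')$, and that the inequalities by themselves give independence.

\subsection{Review: Decomposition and Matrix Space Approaches}

The proof in \cite{STW14} follows White and Whiteley \cite{WW87}. It replaces each edge by $d-s$ copies and splits the result into $d-1$ map-graphs by a theorem of Streinu and Theran \cite{ST09}. It then evaluates a determinant for each map, selects rows suited to the splitting, and argues that terms of a Laplace expansion do not cancel. The later versions \cite{WS15,STW16} allow pins of higher dimension and keep this method. They add a hypothesis on how the copies of an edge are distributed among the maps.

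Matrices representing such counts are also studied in \cite{Wh88,ST11}. The rank formula below could alternatively be assembled from the matroid union theorem, the linear representation of matroid unions (see \cite{Wh88}), and the matrix form of K\"onig's theorem \cite{Ed67}. Our proof needs none of these.

Our one tool is a classical observation about a matrix of maximal rank in a linear family. It goes back to Flanders \cite{Fl62}, and we reprove it as Lemma~\ref{lem:max}. For the connection between ranks in spaces of matrices and min--max theorems, see Edmonds \cite{Ed67} and Lov\'asz \cite{Lo89}.

\section{Contributions}

\textbf{Contribution to the proof}:
In \cite[Section~5.4]{STW14} the parameters of the rigidity matrix are treated as independent indeterminates. Its determinant, a polynomial in these parameters, is the \emph{pure condition}, and the theorem applies to frameworks at which it is nonzero. We use the same meaning of ``generic''.
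\begin{itemize}
\item We prove both directions of the theorem and its independence clause, for all $1\le s<d$ and with repeated edges allowed (Theorem~\ref{thm:main}). The argument is Section~\ref{sec:proof}, preceded by a routine linearization.
\item The same argument gives the rank when \eqref{eq:count} fails.
\end{itemize}

\noindent\textbf{Contribution to the statement}:
It is further asserted in \cite{STW14} that this genericity is an open and dense condition. That is true in the space of matrix parameters, but it can fail in the space of frameworks.
\begin{itemize}
\item If ``generic'' is read as ``almost every framework'', the theorem is false, so we do not prove that reading in general. We prove it for hypergraphs without repeated edges when $s=1$ or $d=3$, and refute it for every other pair $(d,s)$ (Theorem~\ref{thm:range}).
\item Sitharam, Tarifi and Wang had noticed two obstructions: repeated edges \cite[Example~3]{STW14}, and subgraphs with $|V'|<d$ and $|E'|>|V'|$ \cite{WS15,STW16}. Excluding both is not enough (Example~\ref{ex:k26}).
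\end{itemize}
The proof of Theorem~\ref{thm:main} does not depend on this second part.

\section{Main Result: Rank and Rigidity for Fitted Dictionary Learning}

Throughout, put
\[
k=d-1,\qquad r=d-s,\qquad n=|V|,\qquad m=|E|,
\]
so that $1\le r\le k$. For $F\subseteq E$, let $V(F)$ be the set of vertices covered by $F$. We call $H$ \emph{sparse} if $r|F|\le k|V(F)|$ for all $F\subseteq E$, and \emph{tight} if also $rm=kn$. Sparsity is equivalent to the inequalities in \eqref{eq:count}, and tightness to all of \eqref{eq:count}. We call $H$ \emph{simple} if it has no repeated edge.

\subsection{Frameworks, Rigidity Matrix and Genericity}

A \emph{framework} $(H,X,D)$ consists of pins $X=(x_e)$ and a dictionary $D$ for them. It is \emph{rigid} if $D$ is isolated among the dictionaries for $X$. It is \emph{independent} if each neighborhood of $D$ contains a dictionary for every $X'$ close enough to $X$. It is \emph{minimally rigid} if it is both. Corollary~\ref{cor:alg} supplies the other forms of these properties that appear in \cite{STW14}.

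In a framework we can write uniquely
\[
x_e=\sum_{i\in e}a_{ei}v_i,\qquad \sum_{i\in e}a_{ei}=1 .
\]
Let $L_e$ be the span of the differences $v_i-v_j$ with $i,j\in e$. It has dimension $s-1=k-r$, so it is the kernel of some $r\times k$ matrix $B_e$. The \emph{rigidity matrix} $M=M(a,B)$ is the $rm\times kn$ matrix that acts on $u\in(\R^k)^V$ by
\begin{equation}\label{eq:M}
(Mu)_e=B_e\sum_{i\in e}a_{ei}u_i .
\end{equation}
Up to row operations within each edge, this is the matrix $\hat M$ of \cite{STW14}; see Section~\ref{sec:lin}. Let $\rho(H)$ be the rank of $M$ when the $a_{ei}$ and the entries of the $B_e$ are independent indeterminates. Imposing $\sum_i a_{ei}=1$ would not change $\rho(H)$, since it only rescales rows.

\begin{definition}
A framework is \emph{generic} if its rigidity matrix has rank $\rho(H)$. It is \emph{regular} if this rank is maximal among the frameworks on $H$.
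\end{definition}

Every generic framework is regular.

\subsection{Statement of results}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $H$ be an $s$-uniform hypergraph, with repeated edges allowed.
\begin{enumerate}
\item[(a)] We have
\[
\rho(H)=\min_{F\subseteq E}\bigl(k|V(F)|+r|E\setminus F|\bigr).
\]
In particular, $\rho(H)=rm$ if and only if $H$ is sparse, and $M$ is square with $\det M$ a nonzero polynomial if and only if $H$ is tight.
\item[(b)] A generic framework on $H$ is minimally rigid if and only if $H$ is tight. It is independent if and only if $H$ is sparse. Both ``only if'' statements hold for all regular frameworks.
\end{enumerate}
\end{theorem}

By (a), a framework on a tight hypergraph is generic exactly when it meets the pure condition $\det M\ne0$.

\begin{corollary}[Algebraic consequences]\label{cor:alg}
Let $(H,X,D)$ be generic. If $H$ is sparse, none of the $rm$ polynomial constraints of Section~\ref{sec:lin} lies in the ideal of the others. If $H$ is tight, deleting any pin destroys rigidity, and every pin set outside a proper algebraic subset of $\C^{km}$ has a finite, nonzero number of complex dictionaries.
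\end{corollary}

\begin{theorem}[When almost every framework is generic]\label{thm:range}
\leavevmode
\begin{enumerate}
\item[(a)] If $s=1$ or $d=3$, the generic frameworks on any simple hypergraph form an open dense set.
\item[(b)] If $d\ge4$ and $2\le s<d$, there is a simple tight hypergraph with no generic framework. Its regular frameworks are neither rigid nor independent, and almost every pin set has no dictionary.
\end{enumerate}
\end{theorem}

\section{Proof of Results}

\subsection{Linearization}\label{sec:lin}

This step is the standard argument of Asimow and Roth \cite{AR78}.

\begin{lemma}\label{lem:lin}
The regular frameworks on $H$ form an open dense set. A regular framework is rigid if and only if $\rank M=kn$, and independent if and only if $\rank M=rm$.
\end{lemma}

\begin{proof}
The coordinates $(D,a)$ identify the frameworks homeomorphically with an open dense subset of an affine space of dimension $kn+(s-1)m$. On this space consider the polynomial map $\Phi(D,a)=X\in\R^{km}$. Its differential is
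\[
d\Phi(u,\dot a)_e=\sum_{i\in e}a_{ei}u_i+\sum_{i\in e}\dot a_{ei}v_i,
\qquad\text{where }\sum_{i\in e}\dot a_{ei}=0 .
\]
The second sum ranges over $L_e=\ker B_e$, so $\rank d\Phi=(s-1)m+\rank M$. Hence $d\Phi$ is injective exactly when $\rank M=kn$, and surjective exactly when $\rank M=rm$.

The minors of $d\Phi$ are polynomials, so its rank is maximal on an open dense set. Near a point of this set, the constant rank theorem gives coordinates in which $\Phi$ is linear. So the point is isolated in its fiber exactly when $d\Phi$ is injective, and its neighborhoods map onto neighborhoods exactly when $d\Phi$ is surjective.
\end{proof}

To compare with \cite{STW14}, take $e=\{1,\dots,s\}$. The constraints used there are the $s\times s$ minors of the matrix with rows $v_i-x_e$. These are the coordinates of
\[
\bigwedge_{i\in e}(v_i-x_e)=\Bigl(\sum_{i\in e}a_{ei}v_i-x_e\Bigr)\wedge b_e,
\qquad b_e=\bigwedge_{i=2}^{s}(v_i-v_1).
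\]
This identity holds for all $D$ and any fixed $a_{ei}$ with sum $1$. The first factor on the right vanishes at the framework, so the derivative in direction $u$ is $(\sum_i a_{ei}u_i)\wedge b_e$. Up to sign and scaling conventions, its coordinates are the rows of \cite{STW14}, written there in terms of the $a$'s and $b$'s.

The map $w\mapsto w\wedge b_e$ has kernel $L_e$. As in \cite{STW14}, we keep $r$ independent coordinates of it and the corresponding $r$ constraints. These coordinates are a choice of $B_e$, and the Jacobian of the $rm$ constraints is then \eqref{eq:M}. Conversely, every $B_e$ of rank $r$ arises from some $b_e$ up to row operations: take the wedge of a basis of its kernel. So full rank in the indeterminates $(a,B)$ gives full rank in the indeterminates $(a,b)$.

\subsection{Proof of Main Theorem and Corollary}\label{sec:proof}

A \emph{stress} of a matrix $N$ is a row vector $\omega$ with $\omega N=0$. A \emph{flex} is a column vector $u$ with $Nu=0$.

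\begin{lemma}\label{lem:max}
If $\rank(N+tN')\le\rank N$ for all real $t$, then $\omega N'u=0$ for every stress $\omega$ and every flex $u$ of $N$.
\end{lemma}

\begin{proof}
Otherwise $N'u$ lies outside the image of $N$. Let $Nw_1,\dots,Nw_\ell$ be a basis of that image. For small $t\ne0$, the $\ell$ vectors $(N+tN')w_j$ and the vector $(N+tN')(u/t)=N'u$ are independent, so the rank has increased.
\end{proof}

\begin{proof}[Proof of Main Theorem]
For $F\subseteq E$, let $M_F$ be the submatrix of $M$ with the rows of $F$ and the columns of $V(F)$. These rows vanish in all other columns, so $\rho(H)\le k|V(F)|+r|E\setminus F|$. We must find an $F$ that gives equality.

Give the parameters $(a,B)$ real values algebraically independent over $\mathbb{Q}$. Then every submatrix of $M$ has its largest possible rank, and every $B_e$ has independent rows. Write stresses as $\omega=(\omega_e)$ with $\omega_e\in\R^r$, and put
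\[
F=\{e\in E:\ \omega_e\ne0\text{ for some stress $\omega$ of $M$}\}.
\]
The stresses of $M$ are those of $M_F$ extended by zero, so
\begin{equation}\label{eq:split}
\rank M=\rank M_F+r|E\setminus F| .
\end{equation}
It therefore suffices to show that every flex $u$ of $M_F$ is zero.

Changing one parameter moves $M_F$ along a line and cannot increase its rank. By Lemma~\ref{lem:max}, for any fixed stress $\omega$ and flex $u$ of $M_F$, the expression
\[
\omega M_Fu=\sum_{e\in F}\ \sum_{i\in e}a_{ei}\,\omega_eB_eu_i
\]
has derivative zero in each parameter. For the entries of $B_e$, and for $a_{ei}$, this says
\begin{align}
\omega_e\otimes\sum_{i\in e}a_{ei}u_i&=0 &&(e\in F),\label{eq:dB}\\
\omega_eB_eu_i&=0 &&(i\in e\in F).\label{eq:da}
\end{align}
Each $e\in F$ has $\omega_e\ne0$ for some stress, so \eqref{eq:dB} gives $\sum_i a_{ei}u_i=0$ for all $e\in F$. Consequently $(Tu_i)_{i\in V(F)}$ is again a flex, for every $k\times k$ matrix $T$.

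Now let $i\in V(F)$. Choose $e\in F$ containing $i$ and a stress with $\omega_e\ne0$, so that $\omega_eB_e\ne0$. Applying \eqref{eq:da} to the new flexes gives $\omega_eB_eTu_i=0$ for all $T$. Hence $u_i=0$, which proves (a).

Part (b) follows from (a) and Lemma~\ref{lem:lin}, since $\rank M=\rho(H)$ at a generic framework and $\rank M\le\rho(H)$ at every framework.
\end{proof}

\begin{remark}
The proof did not use uniformity. For edges of sizes $1\le|e|<d$, it gives the same formula with $\sum_{e\notin F}(d-|e|)$ in place of $r|E\setminus F|$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
If one constraint lay in the ideal of the others, its gradient at their common zero $D$ would be a combination of theirs. For sparse $H$ this contradicts $\rank M=rm$.

Let $H$ be tight. Deleting a pin leaves fewer than $kn$ rows, and they are independent. The new framework is therefore regular, and not rigid by Lemma~\ref{lem:lin}. Finally, $\Phi$ extends to a polynomial map between complex affine spaces of the same dimension $km$, and its Jacobian determinant is not identically zero. Such a map has finite nonempty fibers outside a proper algebraic subset. The pairs $(D,a)$ in which some edge is affinely dependent form an algebraic set of smaller dimension, so we may also exclude the closure of their image.
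\end{proof}

\subsection{The Pure Condition on Actual Frameworks}

In a framework all the spaces $L_e$ come from one point set, so the $B_e$ cannot be varied separately. Thus \eqref{eq:dB} may be lost, although \eqref{eq:da} remains. In the plane \eqref{eq:da} is enough.

\begin{proof}[Proof of Theorem~\ref{thm:range}(a)]
By Lemma~\ref{lem:lin} it suffices to find one generic framework. If $s=1$, then $L_e=0$ and every invertible $B_e$ is admissible, so all frameworks are generic.

Let $d=3$ and $s=2$. Fix distinct points $v_i$ with no three collinear, and a normal $B_e$ to each edge. Choose $a$ so that all $a_{ei}$ and all sums $\sum_i a_{ei}$ are nonzero, and every submatrix of $M$ has the largest rank possible for this $B$. Define $F$ as before. Then \eqref{eq:split} and \eqref{eq:da} still hold.

Let $u$ be a flex of $M_F$ and let $i\in V(F)$. Take an edge $e\ni i$ and a stress with $\omega_e\ne0$. Since $\sum_{f\ni i}a_{fi}\omega_fB_f=0$, a second edge $f\ni i$ has $\omega_f\ne0$. By \eqref{eq:da}, $B_eu_i=B_fu_i=0$. The two edges are not parallel, so $u_i=0$. Now \eqref{eq:split} gives $\rank M\ge\rho(H)$. Rescaling the $a_{ei}$ to have sum $1$ on each edge yields a generic framework.
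\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}(b)]
We construct a simple tight hypergraph for which $M$ is singular at every framework. The claims then follow from Theorem~\ref{thm:main}(a), Lemma~\ref{lem:lin}, and Sard's theorem applied to $\Phi$.

\emph{Case $s\ge3$.} Let $n$ be a large multiple of $r$, and let $V=\{1,\dots,n\}$. Cut $[0,kn)$ into consecutive intervals $I_1,\dots,I_n$ of length $k$, and also into $m=kn/r$ intervals $J_e$ of length $r$. For each $J_e$ choose $i<n$ with $J_e\subseteq I_i\cup I_{i+1}$. Let the edge $e$ consist of $i$, $i+1$ and $s-2$ further vertices, which differ from $1$ and create no other consecutive pair in $e$. Each $i$ is chosen at most $2k$ times, so for large $n$ the edges can all be made distinct.

Comparing lengths gives $r|F|\le k|V(F)|$, so $H$ is tight. Every edge containing $1$ also contains $2$. Hence $u_1=v_2-v_1$, with all other $u_i=0$, is a nonzero flex of every framework.

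\emph{Case $s=2$.} Here $r=k-1\ge2$. Join two vertices $p,q$ by $2k$ internally disjoint paths with $r$ edges each. This graph is simple. Since $r^2-k(r-1)=1$, it has $rm=kn$.

To check sparsity, consider what the edges and interior vertices of one path contribute to $r|F|-k|V(F)|$. A path contained in $F$ contributes $1$. Any other path contributes at most $0$: sending each of its edges in $F$ to the end nearer a fixed missing edge is an injection into its interior vertices in $V(F)$. If some path is contained in $F$, then $p$ and $q$ contribute $-2k$. So the total is never positive, and the graph is tight.

Take a framework with $v_p\ne v_q$. For each path choose an $r$-dimensional subspace $W$ containing the directions of its edges. Then $W$ contains $v_q-v_p$. Let $U$ be the space of all $u$ such that $u_p,u_q\in\R(v_q-v_p)$ and each other $u_i$ lies in the subspace $W$ of its path. Then
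\[
\dim U=2+2kr(r-1).
\]
For $u\in U$, each of the $2kr$ blocks $(Mu)_e$ lies in the corresponding space $B_eW$, of dimension $r-1$. So $\dim MU\le 2kr(r-1)$, and $M$ is singular. The Jacobian determinant of $\Phi$ thus vanishes on a dense set, and hence at every framework.
\end{proof}

\begin{example}\label{ex:k26}
For $d=4$ and $s=2$ this graph is $K_{2,6}$. The two pins on each path span a line, and the line $v_pv_q$ must be coplanar with all six of these lines. Six general lines in $3$-space admit no such line.

The example also meets the extra hypotheses of \cite[Theorem~12]{STW16}. First, any four edges can be assigned distinct endpoints. Placing their pins at these endpoints shows that, in almost every framework, no four pins are coplanar. Second, group the six paths into pairs $P_j$, indexed by $j\in\mathbb{Z}/3$. Let map $j$ consist of $P_j$, the edges of $P_{j+1}$ at $p$, and the edges of $P_{j+2}$ at $q$. Each map is a connected spanning graph with one cycle, and each edge lies in exactly two different maps.
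\end{example}

\section{Conclusion}

The rigidity theorem of \cite{STW14} follows from the two identities \eqref{eq:dB} and \eqref{eq:da}. Together they show that the stressed edges, taken by themselves, admit no flex. The theorem concerns frameworks that meet the pure condition, and for $d\ge4$ and $s\ge2$ a simple tight hypergraph may have none. We leave the following question open.

\begin{question}
For $d\ge4$ and $s\ge2$, which tight hypergraphs have a framework with $\det M\ne0$?
\end{question}

\begin{thebibliography}{99}

\bibitem{AR78}
L.~Asimow and B.~Roth, \emph{The rigidity of graphs}, Trans. Amer. Math. Soc., 245 (1978), pp.~279--289.

\bibitem{Ed67}
J.~Edmonds, \emph{Systems of distinct representatives and linear algebra}, J. Res. Nat. Bur. Standards, 71B (1967), pp.~241--245.

\bibitem{Fl62}
H.~Flanders, \emph{On spaces of linear transformations with bounded rank}, J. London Math. Soc., 37 (1962), pp.~10--16.

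\bibitem{Lo89}
L.~Lov\'asz, \emph{Singular spaces of matrices and their application in combinatorics}, Bol. Soc. Brasil. Mat., 20 (1989), pp.~87--99.

\bibitem{STW14}
M.~Sitharam, M.~Tarifi, and M.~Wang, \emph{An incidence geometry approach to dictionary learning}, arXiv:1402.7344 (2014). Short version in Proc. 26th Canadian Conference on Computational Geometry.

\bibitem{STW16}
M.~Sitharam, M.~Tarifi, and M.~Wang, \emph{Combinatorial rigidity of incidence systems and application to dictionary learning}, arXiv:1603.04109 (2016).

\bibitem{ST11}
I.~Streinu and L.~Theran, \emph{Natural realizations of sparsity matroids}, arXiv:0711.3013 (2007).

\bibitem{ST09}
I.~Streinu and L.~Theran, \emph{Sparse hypergraphs and pebble game algorithms}, European J. Combin., 30 (2009), pp.~1944--1964.

\bibitem{WS15}
M.~Wang and M.~Sitharam, \emph{Combinatorial rigidity and independence of generalized pinned subspace-incidence constraint systems}, arXiv:1503.01837 (2015).

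\bibitem{WW87}
N.~White and W.~Whiteley, \emph{The algebraic geometry of motions of bar-and-body frameworks}, SIAM J. Algebraic Discrete Methods, 8 (1987), pp.~1--32.

\bibitem{Wh88}
W.~Whiteley, \emph{The union of matroids and the rigidity of frameworks}, SIAM J. Discrete Math., 1 (1988), pp.~237--255.

\end{thebibliography}

\end{document}
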